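# On the Noise Threshold for Stable Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial losses are not smooth, and this makes gradient-based adversarial training unstable. Xing, Song and Cheng (2021) proposed to inject Gaussian noise into the weights. Their stability bound covers three linear models with Gaussian covariates, and its remainder grows linearly in the number of iterations. We remove this remainder for every convex $L$-Lipschitz loss, every attack norm and every pair of neighboring datasets. With $n$ samples, $d$ parameters and $T$ steps of size $\eta$, noise of size $\widetilde O(d^2L\eta)$ gives uniform argument stability $(2+o(1))L\eta T/n+\widetilde O(d^{3/2}L\eta)$, provided the projection step is absent or inactive. The first term is the worst-case stability of smooth clean training, including its constant. Noise slightly below $L\eta$ leaves an instability of order $L\eta\sqrt T$, so in fixed dimension $d\ge2$ the required noise is determined up to logarithms. We also give a weaker bound that allows an active projection.

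## 1 Introduction

A model that predicts well on clean inputs may fail after a small deliberate change of those inputs (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) defends against this by fitting attacked samples, but it tends to overfit (Rice et al., 2020).

Algorithmic stability (Bousquet and Elisseeff, 2002) controls overfitting through the effect of replacing one training sample. For convex, Lipschitz and smooth losses, the replacement moves the output of stochastic gradient descent (SGD) by at most $2L\eta T/n$ in expectation (Hardt et al., 2016). Without smoothness, an extra term of order $L\eta\sqrt T$ appears (Bassily et al., 2020).

Xing et al. (2021) showed that adversarial training incurs this term even when the clean loss is smooth. As a remedy, they evaluated each gradient at randomly perturbed weights and data. Their main theorem (Theorem 2 there) bounds the expected distance between two such runs by

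$$O\Big(\big[\sqrt{p_0}+n^{-1/2}\big]\Big(\sum_t\eta_t^2\Big)^{1/2}+\big[\Delta\varepsilon+n^{-1}+p_0\big]\sum_t\eta_t\Big).\tag{1}$$

Here $\Delta\varepsilon$ is the attack error, and $p_0=o(1)$ is the chance that a perturbed iterate lands near a non-smooth point. The bound holds for linear regression, logistic regression and a smoothed hinge loss, with probability tending to one over Gaussian covariates.

Bound (1) pays for each visit to a non-smooth region. We show that the effects of these visits do not accumulate. The contributions are as follows.

- For all convex Lipschitz losses and all neighboring datasets, Theorem 1 replaces the square-root term and the $p_0$ term in (1) by one term that is polylogarithmic in $T$. The bound holds with high probability along the whole trajectory, and its leading constant is optimal.
- Together with Proposition 1, this locates the noise threshold at $L\eta$, up to logarithms, in each fixed dimension $d\ge2$.
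- Stability and optimization error of order $n^{-1/2}$ are reached in $\widetilde O(d^{5/2}n)$ iterations (Corollary 2). The noise-free bounds require $n^2$.
- Theorem 1 charges for the distance moved by projections. For runs that press against the constraint, Theorem 2 gives a bound without this charge, valid at every positive noise level.

## 2 Related Works

**Stability in adversarial training** Xiao et al. (2022) obtained a stability bound whose extra term is proportional to the attack strength times $\sum_t\eta_t$. Xiao et al. (2024) recovered the smooth rate with a Moreau envelope algorithm, which uses $O(n^2)$ iterations at the optimal statistical accuracy. Tian and Mao (2025) bounded the generalization error through the expansiveness of the attack map.

**Randomized smoothing** Averaging a convex Lipschitz function over Gaussian perturbations makes it smooth (Duchi et al., 2012), but the gradient from a single perturbation remains discontinuous. Ding et al. (2025) averaged $Q$ perturbations per step in non-convex federated adversarial training. Their bound contains a term $T^{1/4}\log T/\sqrt Q$. We use one perturbation per step.

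**Long-run behavior of noisy iterations** Zhu et al. (2023) proved time-uniform stability under conditions such as strong convexity or dissipativity. For general convex losses, Dahl et al. (2026) bounded the distance between two stochastic runs by a quantity of order $(\sum_t\eta_t^2)^{1/2}$ and showed that arbitrary gradient noise forces this order. Our result uses the special structure of noise that enters through the weights.

**Tools** Deriving concentration of a Markov chain from gradient bounds on its transition operator is a standard strategy (Bakry and Émery, 1985; Ollivier, 2009). We apply it to polynomial test functions, with the inner product of Bargmann (1961). Lemma 1 uses the covariance representation of the Malliavin–Stein method (Nourdin and Peccati, 2012).

## 3 Stability of adversarial training

Section 3.1 describes the algorithm, and Section 3.2 gives two lower bounds.

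### 3.1 Notations

**Adversarial training** For a model $f_\theta$ with $\theta\in\mathbb R^d$ and a loss $l$, put

$$h(\theta;x,y)=\max_{z\in B_p(0,\epsilon)}l(f_\theta(x+z),y),\qquad R_S(\theta)=\frac1n\sum_{i=1}^nh(\theta;x_i,y_i),$$

where $B_p(0,\epsilon)$ is the $\mathcal L_p$ ball of radius $\epsilon$. The shape of the attack set plays no role in our upper bounds.

**Assumption 1.** *Each $h(\cdot;x,y)$ is convex and $L$-Lipschitz on $\mathbb R^d$. The gradient computed from the numerical attack has norm at most $L$ and lies within $\gamma$ of a subgradient of $h$.*

This holds whenever the clean loss is convex and $L$-Lipschitz in $\theta$. Exact attacks have $\gamma=0$. If the attack error is $\Delta\varepsilon$ and $\nabla_\theta l$ is $\kappa$-Lipschitz in $x$, one can take $\gamma=\kappa\Delta\varepsilon$.

**Noise injection** Algorithm 1 of Xing et al. (2021) starts from a fixed $\theta^{(0)}\in B_2(0,r)$ and repeats these steps for $t=0,\dots,T-1$.

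1. Choose a batch and add Gaussian noise of standard deviation $\xi_x\ge0$ to its inputs.
2. Draw $\delta_t\sim N(0,\xi_\theta^2I_d)$. Compute the attacks and the batch-averaged gradient $\widehat g_t$ at $\theta^{(t)}+\delta_t$.
3. Let $\theta^{(t+1)}$ be the projection of $\theta^{(t)}-\eta_t\widehat g_t$ onto $B_2(0,r)$.

We allow $r=\infty$ and write $\eta=\max_t\eta_t$. The batches and the data noise are independent of the weight noise. Gradient descent (GD) uses all samples, and SGD draws one uniformly with replacement.

**Uniform argument stability (UAS)** Let $S_1\sim S_2$ be datasets that differ in one sample. Their runs $\theta_1^{(t)},\theta_2^{(t)}$ share the batches and all injected noise. The UAS is $\sup_{S_1\sim S_2}\mathbb E\|\theta_1^{(T)}-\theta_2^{(T)}\|$. Let $b_t$ be the weight of the replaced sample in batch $t$, so that $\mathbb Eb_t=1/n$ for GD and SGD. Let $\Pi_t$ be the total distance by which projection moves the two runs in the first $t$ steps.

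### 3.2 Lower bounds

**Proposition 1.** *Let $r=\infty$, $\theta^{(0)}=0$, $\xi_x=\gamma=0$ and $\epsilon>0$. Each of the following holds for some $L$-Lipschitz clean loss that is affine in $\theta$ and smooth in $x$.*

*(i) For every $\xi_\theta$, the UAS of GD and SGD is at least $\frac{2L}n\sum_t\eta_t$.*

*(ii) If $d,n\ge2$, $T\ge2n$, $\eta_t\equiv\eta$ and $\xi_\theta\le L\eta/(60\sqrt{\log 8T})$, the UAS of SGD is at least $L\eta\sqrt T/110$.*

Part (i) is the usual linear example. Part (ii) follows the idea of Bassily et al. (2020), in which one run rests while the other keeps moving. All proofs are in Appendix A.

## 4 Improving the stability

### 4.1 Why the noise does not accumulate

One could regard the algorithm as descent on the smoothed loss plus a centered sampling error. Summing the variances of these errors only gives back $L\eta\sqrt T$. The next lemma shows that the errors lie in directions where the smoothed loss is curved. In those directions the iteration also contracts.

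**Lemma 1.** *Let $F$ be convex, $a$-Lipschitz and $C^\infty$, with bounded derivatives of all positive orders. Let $X\sim N(0,I_d)$, let $\phi$ be a polynomial, and put $w=\nabla\phi(\nabla F(X))$. Then*

$$\operatorname{Var}\phi(\nabla F(X))\le2a\,\mathbb E[w^\top\nabla^2F(X)w].$$

*In particular, $\operatorname{Cov}(\nabla F(X))\preceq2a\,\mathbb E\nabla^2F(X)$.*

The curved directions change with time and with the iterate, and a single step can still be expansive. We therefore construct polynomials that are almost martingales along the iteration. Their norm decreases backward in time, and the decrease at each step pays for the variance of that step. This gives the following.

**Lemma 2** (Informal statement of Lemma 3)**.** *Fix the batches and the data noise. At a noise level of order $d^2L\eta\log^6(2dT)$, the unprojected iterates with exact attacks stay within $\widetilde O(d^{3/2}L\eta)$ of a deterministic path.*

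### 4.2 Stability above the noise threshold

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, that $K\ge C\log(2dT)$ is an integer, and that*

$$\xi_\theta\ge Cd^2K^6L\eta.\tag{2}$$

*Fix any $S_1\sim S_2$, any batches and any data noise. With probability at least $1-e^{-K/2}$, for all $t\le T$,*

$$\|\theta_1^{(t)}-\theta_2^{(t)}\|\le\big(1+K^{-1/2}\big)\Big(2\sum_{s<t}\eta_s(Lb_s+\gamma)+\Pi_t\Big)+Cd^{3/2}K^{7/2}L\eta.$$

The term $\Pi_t$ vanishes when there is no constraint. It also vanishes with high probability when the constraint leaves room around the minimizer.

**Corollary 1.** *Consider GD or SGD under the conditions of Theorem 1, in either of these cases.*

*(i) $r=\infty$.*

*(ii) $\theta^{(0)}=0$ and $L(K\sum_t\eta_t^2)^{1/2}+\gamma\sum_t\eta_t\le r/100$. For both datasets, the training loss averaged over the injected noise attains its minimum over $B_2(0,r)$ at a point of norm at most $r/4$.*

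*Then*

$$\mathbb E\|\theta_1^{(T)}-\theta_2^{(T)}\|\le2\big(1+K^{-1/2}\big)\Big(\frac Ln+\gamma\Big)\sum_t\eta_t+O\big(d^{3/2}K^{7/2}L\eta\big).\tag{3}$$

For example, fix $d\ge2$ and consider unprojected SGD with exact attacks, $\xi_x=0$, a constant step size and $n\log^4T\le T\le n^2$. As $n\to\infty$, the worst-case UAS is

$$\begin{cases}\Omega(L\eta\sqrt T)&\text{if }\ \xi_\theta\le L\eta/(60\sqrt{\log8T}),\\ (2+o(1))\,L\eta T/n&\text{if }\ \xi_\theta\ge C_d\,L\eta\log^6T.\end{cases}$$

**Remark 1.** *The squared loss is only locally Lipschitz. If the losses met during training are $L$-Lipschitz on $B_2(0,2r)$, replace each by its convex $L$-Lipschitz extension $\inf_{\|w\|\le2r}\{h(w)+L\|\theta-w\|\}$. The runs do not change unless some $\|\delta_t\|\ge r$. Theorem 1 is conditional on the data noise, so $L$ need only cover the realized samples. It therefore applies to all three models in (1), after adding this event to the failure probability.*

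**Remark 2.** *Bound (1) also requires the noise to dominate the step size, but (2) asks for a larger margin. For short runs with very small $p_0$, the last term of (3) can exceed (1). The gain is that this term is only polylogarithmic in $T$ and needs no assumption on the data distribution or on the form of the convex loss.*

The noise required by (2) is small enough to preserve the training loss.

**Corollary 2.** *Let $r_0>0$ and $K=\lceil C'\log(2dn)\rceil$ for a large absolute constant $C'$, and put $m=\lceil d^{5/2}\rceil K^6$. Under Assumption 1, run SGD from $0$ with $r=\infty$, $\xi_x=\gamma=0$, $T=mn$, $\eta_t\equiv r_0/(Lm\sqrt n)$ and equality in (2). The average $\bar\theta$ of $\theta^{(0)},\dots,\theta^{(T-1)}$ has UAS $O(r_0/\sqrt n)$, and*

$$\mathbb ER_S(\bar\theta)-\min_{\theta\in B_2(0,r_0)}R_S(\theta)\le O(Lr_0/\sqrt n).$$

*The same guarantees hold for an output in $B_2(0,r_0)$. To obtain it, add $L\operatorname{dist}(\theta,B_2(0,r_0))$ to every loss, use $2L$ in the parameter choices, and project $\bar\theta$ once.*

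### 4.3 The role of projection

When the projection acts often, $\Pi_T$ may be large. The following bound does not involve it.

**Theorem 2.** *Under Assumption 1, for GD and SGD with any $\xi_\theta>0$ and projection onto any closed convex set,*

$$\sup_{S_1\sim S_2}\mathbb E\|\theta_1^{(T)}-\theta_2^{(T)}\|\le2\Big(\frac Ln+\gamma\Big)\sum_t\eta_t+\Big(\frac{L^3\sqrt d}{2\xi_\theta}\sum_t\eta_t^3\Big)^{1/2}.$$

This bound has no counterpart of the term $p_0\sum_t\eta_t$ in (1). For a constant step size, its last term is $L\eta\sqrt T$ multiplied by $(L\eta\sqrt d/(2\xi_\theta))^{1/2}$.

## 5 Conclusion

For convex losses in fixed dimension, weight noise that exceeds one gradient step by a polylogarithmic factor gives unprojected adversarial training the leading stability term of smooth clean training. Slightly less noise than one step does not.

Two questions remain. We have not optimized the absolute constants, and we do not know the best powers of $d$ and $\log T$ in (2). We also do not know the exact rate when a hard projection acts throughout training.

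## A Proofs

Throughout, $X\sim N(0,I_d)$, $|\cdot|$ is the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and $z\cdot w=\sum_iz_iw_i$. In A.1–A.4, the letters $x,y,z$ denote points of parameter space, and only $z$ may be complex.

Call a function *regular* if it is $C^\infty$ with bounded derivatives of all positive orders. If $F$ is convex and Lipschitz, then $F*N(0,\lambda^2I_d)$ is regular and convex with the same Lipschitz bound. Its gradient converges to $\nabla F$ almost everywhere as $\lambda\to0$.

### A.1 Gaussian Estimates

Let $F$ be regular, convex and $a$-Lipschitz, with Hessian $H$. Gaussian integration by parts gives $\sigma\,\mathbb EH(\sigma X)=\mathbb E[\nabla F(\sigma X)X^\top]$. Hence

$$\|\mathbb EH(X)\|_{\rm op}\le a,\qquad\mathbb E\operatorname{tr}H(\sigma X)\le a\sqrt d/\sigma.\tag{4}$$

*Proof of Lemma 1.* Let $\psi=\phi(\nabla F)-\mathbb E\phi(\nabla F)$, with Hermite expansion $\psi=\sum_{k\ge1}\psi_k$. Put $V=\sum_k\nabla\psi_k/k$. Equivalently, $V=\int_0^\infty e^{-s}O_s\nabla\psi\,ds$ for the Ornstein–Uhlenbeck semigroup $O_s$, so $V$ and $\nabla V$ are bounded. The Hermite identities give $x\cdot V-\operatorname{div}V=\psi$ and

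$$\mathbb E|V|^2=\sum_k\frac{\mathbb E\psi_k^2}k\le\mathbb E\psi^2,\qquad\mathbb E\|\nabla V\|_{\rm HS}^2=\sum_k\frac{k-1}k\mathbb E\psi_k^2\le\mathbb E\psi^2.$$

Integration by parts and Cauchy–Schwarz give

$$\mathbb E[V^\top HV]=\mathbb E\big[(\nabla F\cdot V)\psi-\nabla F^\top(\nabla V)V\big]\le2a\,\mathbb E\psi^2.$$

Since $\nabla\psi=Hw$ and $H\succeq0$,

$$\mathbb E\psi^2=\mathbb E[V\cdot\nabla\psi]=\mathbb E[V^\top Hw]\le(2a\,\mathbb E\psi^2)^{1/2}\big(\mathbb E[w^\top Hw]\big)^{1/2}.$$

Rearranging proves the lemma. $\square$

### A.2 The Rescaled Iteration

Fix $c=1/100$ and an integer $K\ge C\log(2dT)$, where $C$ is a sufficiently large absolute constant. Put

$$\rho=\frac c{K\sqrt d},\qquad\rho_1=\frac{c\rho}K,\qquad\rho_2=\frac{c\rho_1}{\sqrt K},\qquad a=\frac{c\rho_2^2}{dK}=\frac{c^7}{d^2K^6}.$$

Let $F_0,\dots,F_{T-1}$ be deterministic, convex and $a$-Lipschitz. Let $(\mathcal F_t)$ be a filtration, and let $Z_t\sim N(0,I_d)$ be $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

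A *path* is an adapted sequence $(w_t)$ that starts at a fixed point $w_0$ and satisfies $|w_{t+1}-w_t|\le a$. Its errors and accumulated errors are

$$e_t=w_{t+1}-w_t+\nabla F_t(w_t+Z_t),\qquad s_t=\sum_{j<t}|e_j|.$$

Thus $|e_t|\le2a$. The *exact path* $w_t^*$ has no errors, and we write $m_t=\mathbb Ew_t^*$. The formal version of Lemma 2 is the following.

**Lemma 3.** *Suppose that the $F_t$ are regular and that a path satisfies $s_T\le\rho_1/2$ almost surely. With probability at least $1-2dTe^{-K}$, for all $t\le T$,*

$$|w_t-m_t|\le\rho_2+\Big(1+\frac1{2\sqrt K}\Big)s_t.\tag{5}$$

To prove it, define

$$Y_t=w_t^*-m_t,\qquad G_t(x)=\nabla F_t(m_t+x)+m_{t+1}-m_t,\qquad H_t(x)=\nabla^2F_t(m_t+x).$$

Then $|G_t|\le2a$ and $Y_{t+1}=Y_t-G_t(Y_t+Z_t)$. Put $\pi_t=P(|Y_t|>\rho_1)$ and $\Lambda(z,x)=\exp(z\cdot x-z\cdot z/2)$. For a polynomial $u$, set

$$\mathsf P_tu(z)=\mathbb E[\Lambda(z,X)\,u(z-G_t(X))].$$

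This function is entire. At a real point $y$ it equals $\mathbb Eu(y-G_t(y+X))$, so $\mathsf P_t$ is the transition operator of $Y_t$.

**Lemma 4.** *Let the $F_t$ be regular and let $\tau\le T$. There are polynomials $u_0,\dots,u_\tau$, depending linearly on $\omega\in\mathbb R^d$, with $u_\tau(y)=\omega\cdot y$. For $|\omega|=1$ they satisfy:*

*(a) $|\nabla u_t(y)|\le1+\frac1{2\sqrt K}$ for $|y|\le2\rho_1$;*

*(b) $|u_0(0)|\le2aT\pi_\tau$;*

*(c) $\sum_{t<\tau}\sup_{|y|\le\rho_1}\operatorname{Var}u_{t+1}(y-G_t(y+X))\le9a$;*

*(d) $|\mathsf P_tu_{t+1}(y)-u_t(y)|\le9K2^{-K}+2\pi_t+2\pi_{t+1}$ for $t<\tau$ and $|y|\le\rho_1$.*

### A.3 Construction of the Polynomials

*Proof of Lemma 4.* Let $\Omega$ be the event $|X|^2\le8(d+K)$. On it, $|X|\le4\sqrt{dK}$. For $|z|\le1/2$ we have $|\Lambda(z,x)|\le e^{|z||x|+|z|^2/2}\le2e^{|x|^2/8}$. By (4),

$$\mathbb E[e^{|X|^2/4}\operatorname{tr}H_t(X)]=2^{d/2}\,\mathbb E\operatorname{tr}H_t(\sqrt2X)\le ae^d.$$

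Therefore

$$\mathbb E\big[|\Lambda(z,X)|\operatorname{tr}H_t(X);\Omega^c\big]\le2ae^{-K}\qquad(|z|\le1/2).\tag{6}$$

**Step 1: an inner product.** Let $\mathcal P$ be the space of real polynomials of degree at most $K$. Make the monomials orthogonal, with $\|z^\alpha\|^2=\alpha!\,\rho^{2|\alpha|}$. Let $\mathsf J$ denote Taylor truncation at $0$ to degree $K$. For $p,q\in\mathcal P$,

$$\langle\mathsf J(z_ip),q\rangle=\rho^2\langle p,\partial_iq\rangle,\qquad\sum_i\|\partial_ip\|^2\le\frac K{\rho^2}\|p\|^2,\tag{7}$$

$$|\nabla p(0)|\le\|p\|/\rho,\qquad|p(z)|^2\le e^{|z|^2/\rho^2}\|p\|^2.\tag{8}$$

The first three statements follow by expanding in monomials, and the last by Cauchy–Schwarz.

Let $\mathsf S_yp=p(\cdot+y)=e^{y\cdot\nabla}p$ and $\beta=3c/\sqrt K$. By (7),

$$\|\mathsf S_y-I\|\le e^{2c/\sqrt K}-1\le\beta\qquad(|y|\le2\rho_1).$$

Let $\mu_t$ be the law of $Y_t1\{|Y_t|\le\rho_1\}$, and let $\mathsf M_t=\int\mathsf S_y\,\mu_t(dy)$. Then $\|\mathsf M_t-I\|\le\beta$. So $\mathsf M_t$ is invertible on $\mathcal P$, and its inverse commutes with derivatives.

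For $|y|\le\rho_1$, $s\in[0,1]$ and $|x|\le4\sqrt{dK}$, define $\mathsf Q_{y,s,x}p=\mathsf J(\Lambda(y+sz,x)p(z))$. This operator is the exponential of truncated multiplication by

$$y\cdot x-|y|^2/2+s\,z\cdot(x-y)-s^2z\cdot z/2.$$

By (7), truncated multiplication by $z\cdot v$ has norm at most $\rho\sqrt K|v|$. The exponent therefore has norm at most

$$\rho_1|x|+\rho_1^2/2+\rho\sqrt K(|x|+\rho_1)+d\rho^2K/2\le5c.$$

Consequently, on $\Omega$ the operator

$$\mathsf W_t(X)=\int\!\!\int_0^1\mathsf Q_{y,s,X}\,\mathsf S_{y-G_t(X)}\,\mathsf M_{t+1}^{-1}\,ds\,\mu_t(dy)$$

satisfies

$$\|\mathsf W_t(X)-I\|\le e^{5c}\frac{1+\beta}{1-\beta}-1\le\frac14.\tag{9}$$

**Step 2: the backward recursion.** For $v\in\mathcal P$, define

$$\mathsf D_tv=\sum_{i,j}\mathsf J\big(z_i\,\mathbb E[H_{t,ij}(X)\mathsf W_t(X)\partial_jv;\Omega]\big),\qquad\mathcal E_t(v)=\sum_{i,j}\mathbb E[H_{t,ij}(X);\Omega]\langle\partial_jv,\partial_iv\rangle.$$

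By (7),

$$\langle\mathsf D_tv,q\rangle=\rho^2\,\mathbb E\Big[\sum_{i,j}H_{t,ij}(X)\langle\mathsf W_t(X)\partial_jv,\partial_iq\rangle;\Omega\Big].$$

For each $X$, diagonalize the positive semidefinite matrix $H_t(X)$. The operator $\mathsf W_t(X)$ acts in the same way on every component of the gradient, so (9) and Cauchy–Schwarz give

$$\langle\mathsf D_tv,v\rangle\ge\tfrac34\rho^2\mathcal E_t(v),\qquad|\langle\mathsf D_tv,q\rangle|\le\tfrac54\rho^2\sqrt{\mathcal E_t(v)\mathcal E_t(q)}.$$

By (4) and (7), $\mathcal E_t(q)\le aK\|q\|^2/\rho^2$. Hence $\|\mathsf D_tv\|^2\le\frac{25}{16}aK\rho^2\mathcal E_t(v)\le\frac12\rho^2\mathcal E_t(v)$, and

$$\|v-\mathsf D_tv\|^2\le\|v\|^2-\rho^2\mathcal E_t(v).\tag{10}$$

Now set

$$v_\tau=\mathsf M_\tau(\omega\cdot z),\qquad v_t=v_{t+1}-\mathsf D_tv_{t+1},\qquad u_t=\mathsf M_t^{-1}v_t.$$

These polynomials are linear in $\omega$. For $|\omega|=1$, (10) gives $\|v_t\|\le(1+\beta)\rho$ and $\sum_t\mathcal E_t(v_{t+1})\le(1+\beta)^2$. Since $\mathsf M_t^{-1}$ commutes with derivatives and has norm at most $(1-\beta)^{-1}$,

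$$\|u_t\|\le2\rho,\qquad\sum_{t<\tau}\mathcal E_t(u_{t+1})\le2.\tag{11}$$

**Step 3: parts (a), (b) and (c).** For $|y|\le2\rho_1$, (8) gives

$$|\nabla u_t(y)|\le\frac{\|\mathsf S_y\mathsf M_t^{-1}v_t\|}\rho\le\frac{(1+\beta)^2}{1-\beta}\le1+4\beta.$$

This proves (a).

The polynomial $\mathsf D_tv$ vanishes at $0$, and $\mathsf M_0=I$. Since $\mathbb EY_\tau=0$,

$$u_0(0)=v_\tau(0)=-\mathbb E[\omega\cdot Y_\tau;|Y_\tau|>\rho_1].$$

Part (b) follows from $|Y_\tau|\le2aT$.

For (c), fix $|y|\le\rho_1$ and put $w=\nabla u_{t+1}(y-G_t(X))$. Apply Lemma 1 to $F_t(m_t+y+\cdot)$ and change variables. The variance in (c) is then at most

$$2a\,\mathbb E[\Lambda(y,X)\,w^\top H_t(X)w].$$

On $\Omega$ we have $\Lambda(y,X)\le e^{4c^2}$. Applying (8) to the components of $H_t(X)^{1/2}\nabla u_{t+1}$ gives

$$w^\top H_t(X)w\le e^{4c^2}\sum_{i,j}H_{t,ij}(X)\langle\partial_ju_{t+1},\partial_iu_{t+1}\rangle.$$

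On $\Omega^c$ we use $|w|\le2$ and (6). The variance is thus at most $4a\mathcal E_t(u_{t+1})+16a^2e^{-K}$. Summing over $t$ and using (11) proves (c).

**Step 4: estimates in the supremum norm.** For an entire function $\phi$, write $[\phi]=\sup\{|\phi(z)|:z\in\mathbb C^d,\ |z|\le\rho/8\}$. Cauchy's estimate bounds each homogeneous part of $\phi$ by $[\phi]$ on this ball. Hence $[\mathsf J\phi]\le(K+1)[\phi]$.

Let $p\in\mathcal P$. The maximum principle for $\zeta\mapsto\zeta^Kp(z/\zeta)$ shows that $|p|\le e[p]$ on the ball of radius $(1+1/K)\rho/8$. For $|y|\le\rho_1$, the Schwarz lemma along the direction $y$ then gives

$$[\mathsf S_yp-p]\le2e\frac{8K|y|}\rho[p]\le\frac12[p].$$

It follows that

$$[\mathsf M_t^{-1}p]\le2[p].\tag{12}$$

Fix $t<\tau$ and write $u=u_{t+1}$. By (8) and (11), $|u|\le4\rho$ for $|z|\le\rho$. For $|z|\le\rho/2$, Cauchy's estimate gives $|\nabla u|\le8$. On the same ball $|\mathsf P_tu|\le8\rho\le1$, because $\mathbb E|\Lambda(z,X)|=e^{|\operatorname{Im}z|^2/2}\le2$.

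The Taylor remainder $q=\mathsf P_tu-\mathsf J\mathsf P_tu$ is therefore at most $2^{-K}$ in modulus for $|z|\le\rho/4$. In particular,

$$[q]\le2^{-K},\qquad[\mathsf M_tq]\le2^{-K}.\tag{13}$$

**Step 5: part (d).** For real $y,z$, differentiate $\mathbb Eu(y+z-G_t(y+sz+X))$ in $s$, integrate over $[0,1]$, and change variables. This gives

$$\mathsf P_tu(y+z)=\mathbb Eu(y+z-G_t(y+X))-\int_0^1\mathbb E\big[\Lambda(y+sz,X)\,z^\top H_t(X)\nabla u(y+z-G_t(X))\big]ds.$$

Both sides are entire in $z$, so the identity holds for complex $z$ as well. Average over $y\sim\mu_t$ and split the last expectation between $\Omega$ and $\Omega^c$. Write the result as

$$\mathsf M_t\mathsf P_tu=\mathsf Nu-\Phi-\Phi'.$$

Here $\mathsf N$ is the average shift by $y-G_t(y+X)$ with $y\sim\mu_t$. We estimate the three terms in turn.

- The shifts that define $\mathsf N$ and $\mathsf M_{t+1}$ can be coupled to agree outside an event of probability at most $\pi_t+\pi_{t+1}$. Hence $[(\mathsf M_{t+1}-\mathsf N)u]\le8\rho(\pi_t+\pi_{t+1})\le\pi_t+\pi_{t+1}$.
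- Since $u=\mathsf M_{t+1}^{-1}v_{t+1}$, the definition of $\mathsf D_t$ gives $\mathsf J\Phi=\mathsf D_tv_{t+1}$.
- By (6) and $|\nabla u|\le8$, we have $[\Phi']\le2\rho ae^{-K}\le2^{-K}$.

Applying $\mathsf J$ to the averaged identity gives

$$\mathsf M_t\mathsf J\mathsf P_tu+\mathsf J\mathsf M_tq=\mathsf Nu-\mathsf D_tv_{t+1}-\mathsf J\Phi'.$$

Subtract this from the recursion $\mathsf M_tu_t=\mathsf M_{t+1}u-\mathsf D_tv_{t+1}$ to get

$$\mathsf M_t(u_t-\mathsf J\mathsf P_tu)=(\mathsf M_{t+1}-\mathsf N)u+\mathsf J(\mathsf M_tq+\Phi').$$

By (12) and (13),

$$[u_t-\mathsf P_tu]\le2^{-K}+2(\pi_t+\pi_{t+1})+4(K+1)2^{-K}.$$

This proves (d). $\square$

### A.4 Stability above the Threshold

*Proof of Lemma 3.* We show by induction on $\tau$ that, for every path in the lemma, (5) holds for all $t\le\tau$ with probability at least $1-2d\tau e^{-K}$. The case $\tau=0$ is trivial.

Assume the claim for $\tau-1$. Apply it to the exact path and use $|Y_\tau|\le|Y_{\tau-1}|+2a$. This gives $\pi_t\le2dTe^{-K}$ for all $t\le\tau$.

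Let $U_t$ be the vector of the polynomials that Lemma 4 assigns to the $d$ coordinate vectors. Then $U_\tau$ is the identity map. By linearity in $\omega$ and (a), each $U_t$ is $(1+\frac1{2\sqrt K})$-Lipschitz on the ball of radius $2\rho_1$.

For a given path, put $y_t=w_t-m_t$, so that $y_{t+1}-e_t=y_t-G_t(y_t+Z_t)$. The variables

$$\chi_t=1\{|y_t|\le\rho_1\}\big(U_{t+1}(y_{t+1}-e_t)-\mathsf P_tU_{t+1}(y_t)\big),\qquad t<\tau,$$

are martingale differences. In each coordinate they are bounded by $4a$, since the range of $G_t$ has diameter at most $2a$. By (c), their conditional variances sum to at most $9a$.

Freedman's inequality (1975) states that a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $\lambda$ in modulus with probability at most $2\exp(-\lambda^2/(2v+2b\lambda))$. Take $\lambda=\rho_2/(2\sqrt d)$, so that $\lambda^2=25aK$. A union bound over coordinates gives $|\sum_{t<\tau}\chi_t|\le\rho_2/2$, except with probability $2de^{-K}$.

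On the event of the induction hypothesis, $|y_t|\le\rho_2+\frac34\rho_1\le\rho_1$ for $t<\tau$. On this event,

$$y_\tau=U_0(0)+\sum_{t<\tau}(\mathsf P_tU_{t+1}-U_t)(y_t)+\sum_{t<\tau}\chi_t+\sum_{t<\tau}\big(U_{t+1}(y_{t+1})-U_{t+1}(y_{t+1}-e_t)\big).$$

By (b) and (d), the first two terms have total norm at most $\sqrt d\,T(9K2^{-K}+12dTe^{-K})$. This is at most $\rho_2/2$ for large $C$, because $2dT\le e^{K/C}$. The last term has norm at most $(1+\frac1{2\sqrt K})s_\tau$. Hence (5) holds at time $\tau$, which completes the induction. $\square$

The next lemma removes the restrictions on $s_T$ and on regularity.

**Lemma 5.** *For arbitrary convex $a$-Lipschitz $F_t$ and any two paths $w,w'$, with probability at least $1-e^{-K/2}$,*

$$|w_t-w_t'|\le4\rho_2+(1+K^{-1/2})(s_t+s_t')\qquad\text{for all }t\le T.$$

*Proof.* Suppose first that the $F_t$ are regular. Put $\tau_0=0$. Let $\tau_{j+1}$ be the first time $t>\tau_j$ with $s_t-s_{\tau_j}\ge\rho_1/4$, or $T$ if there is none. These are stopping times, and $s_{\tau_{j+1}}-s_{\tau_j}\le\rho_1/4+2a\le\rho_1/2$.

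Let $w^j$ follow $w$ up to time $\tau_j$ and make no errors afterward. Then $w^0=w^*$ and $w^T=w$. Given $\mathcal F_{\tau_j}$, the paths $w^j$ and $w^{j+1}$ restart from the same point with the same remaining functions. Lemma 3 applies to both, with the same centers. So, except with probability $4dTe^{-K}$,

$$|w_t^{j+1}-w_t^j|\le2\rho_2+\Big(1+\frac1{2\sqrt K}\Big)(s_{t\wedge\tau_{j+1}}-s_{\tau_j})\qquad\text{for all }t>\tau_j.$$

The difference is zero for $t\le\tau_j$. At most $1+4s_t/\rho_1$ indices $j$ have $\tau_j<t$. Summing over $j$ and using $8\rho_2/\rho_1\le\frac1{2\sqrt K}$ gives

$$|w_t-w_t^*|\le2\rho_2+(1+K^{-1/2})s_t.$$

The same bound holds for $w'$. The total failure probability is at most $8dT^2e^{-K}\le e^{-K/2}$.

For general $F_t$, keep the two paths and replace $F_t$ by $F_t*N(0,\lambda^2I_d)$. The points $w_t+Z_t$ and $w_t'+Z_t$ have densities, so the new errors converge almost surely to the original ones as $\lambda\to0$. Fatou's lemma, applied to the event that the inequality fails, finishes the proof. $\square$

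*Proof of Theorem 1.* Put $\sigma=L\eta/a=c^{-7}d^2K^6L\eta$. By (2), we may write $\delta_t=\sigma Z_t+\zeta_t$ with an independent $\zeta_t\sim N(0,(\xi_\theta^2-\sigma^2)I_d)$. Condition on all the $\zeta_t$.

Let $h_t$ be the average adversarial loss on the $t$-th noisy batch of $S_1$, and set

$$F_t(w)=\sigma^{-2}\eta_t\,h_t(\sigma w+\zeta_t).$$

This function is convex and $a$-Lipschitz. Both $\theta_1^{(t)}/\sigma$ and $\theta_2^{(t)}/\sigma$ are paths. Their errors come from the numerical attack, from the projection and, in the second run, from the replaced sample. Thus

$$\sigma(s_t+s_t')\le2\sum_{s<t}\eta_s(Lb_s+\gamma)+\Pi_t.$$

Since $4\rho_2\sigma=4c^{-4}d^{3/2}K^{7/2}L\eta$, Lemma 5 proves the theorem. $\square$

### A.5 The Corollaries and the Projected Algorithm

*Proof of Corollary 1.* In case (i), $\Pi_T=0$. In case (ii), consider one run. Let $\theta^*$ be the stated minimizer, and let $g_t$ be the gradient under an exact attack.

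By convexity, $2\eta_tg_t\cdot(\theta^{(t)}-\theta^*)$ has nonnegative conditional mean. Its modulus is at most $4\eta_tLr$. By the maximal Azuma–Hoeffding inequality, all its partial sums exceed $-6Lr(K\sum_t\eta_t^2)^{1/2}$, except with probability $e^{-K}$.

Projection does not increase the distance to $\theta^*$. Expanding the squares therefore shows that, on this event and for every $t$,

$$|\theta^{(t)}-\eta_t\widehat g_t-\theta^*|^2\le\frac{r^2}{16}+6Lr\Big(K\sum_s\eta_s^2\Big)^{1/2}+4r\gamma\sum_s\eta_s+L^2\sum_s\eta_s^2<\frac{r^2}4.$$

No projection then occurs. Hence $P(\Pi_T>0)\le2e^{-K}$.

In both cases, take expectations in Theorem 1. The distance between the runs never exceeds $2L\eta T$, so the exceptional events contribute $O(L\eta)$. $\square$

*Proof of Corollary 2.* For large $C'$ we have $K\ge C\log(2dT)$. Bound (3) holds at every time and hence for the average. It is $O(r_0/\sqrt n)$.

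The algorithm is unbiased SGD on $\bar R(\theta)=\mathbb ER_S(\theta+\xi_\theta X)$, and $R_S\le\bar R\le R_S+L\xi_\theta\sqrt d$. For $|\theta^*|\le r_0$, telescoping $\mathbb E|\theta^{(t)}-\theta^*|^2$ and using convexity gives

$$\mathbb ER_S(\bar\theta)-R_S(\theta^*)\le\frac{r_0^2}{2\eta T}+\frac{\eta L^2}2+L\xi_\theta\sqrt d=O(Lr_0/\sqrt n).$$

The penalized losses are convex and $2L$-Lipschitz, and they agree with the original losses on the ball. The value of $R_S$ at the projection of $\theta$ is at most $R_S(\theta)+L\operatorname{dist}(\theta,B_2(0,r_0))$. Projection is also nonexpansive, so both guarantees carry over. $\square$

*Proof of Theorem 2.* Condition on the batches and the data noise. Let $F=\eta_th_t$, with $h_t$ as above, and $a_t=L\eta_t$. For fixed $\theta$ and $\Delta$, put

$$\Gamma=\nabla F(\theta+\Delta+\xi_\theta X)-\nabla F(\theta+\xi_\theta X).$$

If $F$ is regular, then $\Gamma=\bar H\Delta$, where $\bar H\succeq0$ is the average Hessian along the segment. Hence

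$$|\Gamma|^2\le2a_t|\Gamma|\le2a_t\sqrt{(\operatorname{tr}\bar H)\,\Delta\cdot\Gamma}\le2\Delta\cdot\Gamma+\tfrac12a_t^2\operatorname{tr}\bar H.$$

By (4), $\mathbb E|\Delta-\Gamma|^2\le|\Delta|^2+k_t$, where $k_t=a_t^3\sqrt d/(2\xi_\theta)$. Smoothing and bounded convergence extend this to general $F$.

Let $D_t^2=\mathbb E|\theta_1^{(t)}-\theta_2^{(t)}|^2$. Nonexpansiveness of the projection and Minkowski's inequality give

$$D_{t+1}\le\sqrt{D_t^2+k_t}+2\eta_t(Lb_t+\gamma).$$

By induction, $D_T\le(\sum_tk_t)^{1/2}+2\sum_t\eta_t(Lb_t+\gamma)$. Averaging over the batches and the data noise proves the theorem. $\square$

### A.6 Lower Bounds

*Proof of Proposition 1.* For (i), let the loss be $Ly$ times the first coordinate of $\theta$, with $y=\pm1$, and flip one label. The two outputs differ by exactly $2L\sum_t\eta_tb_t$.

For (ii), write $(p,q)$ for the first two coordinates of $\theta$. Put $b=L\eta/2$ and $\alpha=1/(4\sqrt T)$. For the labels $0$ and $1$, define

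$$h^0=\tfrac L2\max\{0,\ |q|-\alpha p-b/8\},\qquad h^1=\tfrac L2\max\{0,\ b/8-q/2,\ -q\}.$$

Each $h^y$ is the maximum of three $L$-Lipschitz affine functions $\ell_{y,j}$. Choose a smooth partition of unity $\varphi_1,\varphi_2,\varphi_3$ on the input space, with each $\varphi_j$ equal to $1$ somewhere in the attack ball around $0$. The clean loss $\sum_j\varphi_j(x)\ell_{y,j}(\theta)$ then has adversarial loss $h^y$ at $x=0$. Let all inputs and labels be $0$, except for one label $1$ in $S_2$.

Consider the event that the first two coordinates of every $\delta_t$ are at most $b/20$ in modulus. It is independent of the sampled indices and has probability at least $1-4Te^{-b^2/(800\xi_\theta^2)}\ge1/2$. On this event:

- A step on $h^0$ fixes the origin, so the first run never moves.
- A step on $h^1$ sends each of $q=-b/2,\,0,\,b/2$ to $b/2$ and leaves $p$ unchanged.
- If $q=\pm b/2$ and $0\le p\le b\alpha T$, then $\alpha p\le b/16$. A step on $h^0$ therefore changes the sign of $q$ and adds $b\alpha$ to $p$.

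The final distance is thus at least $b\alpha N$, where $N$ counts the ordinary steps after the first draw of the replaced sample. Since $T\ge2n$ and $n\ge2$,

$$\mathbb EN\ge(T-n)(1-e^{-1})(1-1/n)\ge0.15\,T.$$

The expected distance is at least $0.075\,b\alpha T\ge L\eta\sqrt T/110$. $\square$
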